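\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ptr}{\mathbb{P}_{\rm tr}}
\newcommand{\Pte}{\mathbb{P}_{\rm te}}
\newcommand{\Etr}{\mathbb{E}_{\rm tr}}
\newcommand{\Ete}{\mathbb{E}_{\rm te}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\her}{\widehat{\mathrm{er}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Meta-Learning despite Memorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
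When an input reveals which task it came from, a meta-learner can store its training tasks in its weights and never learn to adapt. A known remedy penalizes the information in the weights. It is justified by a PAC-Bayes bound, whose error term is small only if little information is kept per task. However, a weak penalty does not stop memorization: with $K$ shots and a price $\beta\ll1/K$ per nat, the optimal weights can hold $\Omega(K)$ nats per training task, however many tasks there are. In this paper, we prove that these weights generalize anyway. For every task distribution with noisy labels, if $\log(1/\beta)=o(K)$, then any minimizer of the penalized objective over unrestricted models and priors is asymptotically as good on novel tasks as the Bayes-optimal predictor with $K-o(K)$ shots. The condition is sharp: if $\log(1/\beta)=\Omega(K)$, there is a task distribution on which every near-minimizer fails. With a small tie-breaking term, the guarantee extends to a fixed prior that does not know the task distribution. The proof rests on a generalization inequality in which the information in the weights is replaced by the distance of the objective from its minimum. Thus the penalty needed to make memorization harmless is exponentially weaker than the penalty needed to prevent it.
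\end{abstract}

\section{Introduction}

A meta-learner is trained on $n$ tasks so that it can later solve a novel task from $K$ labeled examples. \citet{yin} observed that this can fail when the tasks are \emph{non-mutually-exclusive}, meaning that one function fits them all. The model may then recognize each training task from its input, recall the answer, and disregard the $K$ examples. Their remedy, meta-regularization, adds to the training loss a multiple of the KL divergence between the distribution of the weights and a prior. They asked whether this improves generalization, and gave a PAC-Bayes bound in support.

That bound explains success by the absence of memorization: if the weights hold almost no information per task, then training and test loss are close. But the coefficients tried in their classification experiments, $10^{-7}$ to $10^{-3}$, are well below the one that the bound prescribes. With a small coefficient, memorization can be worth its price. Adding tasks does not change this, because cost and benefit both grow linearly in $n$. The optimal model then has a large generalization gap, and the bound is vacuous. What does the penalty accomplish in this case?

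We show that it determines \emph{how} the tasks are stored. An economical model does not pay for what the $K$ examples will reveal anyway. It stores a residue, which can be decoded only by inference from the examples. Nor does it pay for the ability to notice that a task is new. So it carries out the same inference on a novel task. We prove that this inference is nearly Bayes-optimal, even though the residue it consults is unrelated to that task.

Our contributions are: 1) a generalization inequality that depends only on how far the objective is from its minimum, and not on how much information the weights contain (Theorem~\ref{thm:reject}); 2) a proof that meta-regularization gives nearly optimal adaptation on every task distribution with noisy labels, for any price $\beta\ge e^{-o(K)}$ (Theorems~\ref{thm:main} and~\ref{thm:fixed}); and 3) a converse showing that this range cannot be enlarged (Theorem~\ref{thm:lower}). Memorization itself sets in at $\beta$ of order $1/K$, so it is benign over an exponentially wide range of penalties (Corollary~\ref{cor:phases}).

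\section{Preliminaries}

\textbf{Tasks.} Tasks are drawn from a distribution $\pi$. A task $t$ has a \emph{descriptor} $c(t)$, which represents what its inputs reveal about it, such as the identity of an object or a patient. An example consists of an input $x$, whose law depends on $t$ only through $c(t)$, and a label $y$ with positive density $p_t(y|x)$ with respect to a fixed measure. The task training data $\D$ consist of $c(t)$ and $K$ independent examples, and we write $P_t^K$ for their law. We call $\pi$ \emph{non-mutually-exclusive} (NME) if the descriptor has no atoms. The training tasks then have distinct descriptors, so one zero-shot model solves all of them. Our generalization bounds do not need this property, and the descriptor may even be constant. Throughout, spaces are standard Borel, maps are jointly measurable, and logarithms are natural.

\begin{assumption}[Label Noise]\label{as:noise}
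There is $\lambda\ge1$ such that $p_t(y|x)\le e^{\lambda}p_{t'}(y|x)$ whenever $c(t)=c(t')$.
\end{assumption}

We assume this throughout. It covers classification with random label noise, angles with von Mises noise, and bounded regression functions observed with Gaussian noise and then clipped. It places no limit on the complexity of the tasks.

\textbf{Predictors.} Weights $\theta$ define a predictive density $q_\theta(y|x,\D)$, which we require to be within a factor $e^\lambda$ of $p_t(y|x)$ for all tasks with the descriptor given in $\D$. Every mixture of these tasks qualifies. The loss on task $t$ is the expected negative log-likelihood minus the entropy of the label,
\[
\ell(\theta,t)=\E_{\D\sim P_t^K}\,\E_x\,\KL\big(p_t(\cdot|x)\,\|\,q_\theta(\cdot|x,\D)\big)\in[0,\lambda].
\]
For a distribution $\nu$ on tasks, let $P_\nu^K=\int P_t^K\,\nu(dt)$, and let $p_\nu(y|x,\D)$ be the posterior predictive density under $\nu$. The \emph{learning curve} $R(k)$ is the expected loss of $p_\pi$ with $k$ shots on a task drawn from $\pi$. It is nonincreasing, and no predictor has a smaller $k$-shot loss on novel tasks.

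\textbf{The objective.} The meta-training set is $\M=(T_1,\dots,T_n)\sim\pi^n$. Each training task supplies unlimited data, which isolates overfitting to tasks from overfitting to examples. A \emph{meta-learner} consists of a family $\theta\mapsto q_\theta$, a prior $r$, and a kernel $Q(\cdot|\M)$ from which $\theta$ is drawn. With $T\sim\pi$ an independent novel task, its training loss, test loss and information per task are
\[
\her=\frac1n\sum_{i=1}^n\E\,\ell(\theta,T_i),\qquad
\er=\E\,\ell(\theta,T),\qquad
\cI=\frac1n\,\E\,\KL\big(Q(\cdot|\M)\,\|\,r\big).
\]
Meta-regularization on the weights minimizes
\begin{equation}\label{eq:obj}
J=\her+\beta\,\cI .
\end{equation}
This is Eq.~(5) of \citet{yin}, whose coefficient is our $\beta/n$. We take $0<\beta\le1/2$ and consider meta-learners with $\cI<\infty$. Let $J^*$ be the infimum of $J$ over all meta-learners. The \emph{excess} of a meta-learner, in nats per task, is
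\[
\eps=(J-J^*)/\beta .
\]
Minimizing over $r$ turns $n\cI$ into the mutual information $I(\theta;\M)$. So in $J^*$, knowledge of $\pi$ is free and only information about the sampled tasks is charged. Section~\ref{sec:fixed} treats priors that are fixed without knowing $\pi$.

Let $U$ be an independent uniform index in $\{1,\dots,n\}$. We write $\Ptr$ for the law of $(\theta,T,\D)$ when $T=T_U$ and $\D\sim P_T^K$, and $\Pte$ for its law when $T$ is novel. Let $\nu_\theta$ be the law of $T_U$ given $\theta$. For a given $Q$, the training loss is minimized by the predictor $p_{\nu_\theta}$. Switching to it lowers $\her$ by
\[
\eta=\Etr\,\E_x\,\KL\big(p_{\nu_\theta}(\cdot|x,\D)\,\|\,q_\theta(\cdot|x,\D)\big)
\]
and leaves $\cI$ unchanged. Hence $0\le\eta\le\beta\eps$. The case $\eta=0$ means that the unregularized part of the model, which maps $(\theta,\D,x)$ to a prediction, is optimal for the training loss. Meta-learners with $\eta=0$ and arbitrarily small $\eps$ always exist.

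\section{Memorization under Meta-Regularization}

A training loss below $R(K)$ can only be reached by recalling something about the training tasks. The question is whether this recall does damage elsewhere.

\begin{definition}[Benign Memorization]
A sequence of meta-learners \emph{memorizes} if $\liminf\,(R(K)-\her)>0$. The memorization is \emph{benign} if, in addition, $\er-R(K)\to0$.
\end{definition}

The learning curve gives both a lower and an upper bound on the cost of recall.

\begin{proposition}\label{prop:cost}
(i) Every meta-learner satisfies $\cI\ge\sum_{k\ge K}\big(R(k)-\her\big)_+$.\\
(ii) If $\pi$ is NME, then $J^*\le R(K+m)+\beta\lambda m$ for every integer $m\ge0$ and every $n$.
\end{proposition}

The proof is in Appendix~\ref{app:cost}. Part (ii) stores $m$ additional examples of each training task. When $\beta\ll1/K$, it forces every near-minimizer to do as well on its training tasks as if it had many times $K$ shots. If the learning curve is still falling on that scale, part (i) then forces $\cI=\Omega(K)$. The error term in the PAC-Bayes bound of \citet{yin} is at least of order $\sqrt{\KL(Q\|r)/n}$, so at this level of information it exceeds the range of the loss.

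\section{Generalization from Minimal Information}

We first show that a nearly optimal model cannot tell novel tasks from training tasks reliably, and then turn this into a bound on the test loss.

\subsection{Novel Tasks Cannot Be Rejected}

Consider any test that looks at the weights $\theta$ and declares a task novel when $\D$ falls in a set $A_\theta$. Its false alarm rate, and the set of tasks that it rejects reliably, are
\[
\alpha=\Ptr(\D\in A_\theta),\qquad
\Phi_\theta=\big\{t:\ P_t^K(A_\theta)\ge1-\beta/\lambda\big\}.
\]

\begin{theorem}\label{thm:reject}
For every task distribution, every meta-learner with excess $\eps$, and every test,
\[
\E\big[\pi(\Phi_\theta)^2\big]\ \le\ 22\Big(\eps+\frac{2\lambda\alpha}{\beta}+\frac2n\Big).
\]
\end{theorem}

A PAC-Bayes argument would give a bound of this kind with $\cI$ in place of $\eps$. Here $\cI$ may be arbitrarily large. The proof, in Appendix~\ref{app:reject}, uses only that the loss lies in $[0,\lambda]$.

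The idea is to glue two models together. Use $\theta$ unless the test rejects, and in that case use a second model that has stored $m$ further tasks from $\Phi_\theta$. The glued model solves $n+m$ tasks. There are $\binom{n+m}{m}$ ways to divide these tasks between the two parts. If $\Phi_\theta$ is large, many divisions work, and this freedom makes it cheaper to store $n+m$ independent tasks together than to store $n$ and $m$ of them separately. That is impossible.

\subsection{Does a Weak Penalty Lead to Generalization?}

The following is our main result. Put
\[
L=\log(e\lambda K/\beta),\qquad \Delta=3\lambda\sqrt{KL}.
\]

\begin{theorem}\label{thm:main}
For every task distribution, every meta-learner, and every integer $1\le j\le K$,
\[
\er\ \le\ R(K-j)+9e^{\lambda}\left(\sqrt{\frac{\Delta}{j}}+\sqrt{\eps+\frac1n}+e^{\Delta}\sqrt{\eta}\right).
\]
In particular, every minimizer of \eqref{eq:obj} satisfies $\er\le R(K-j)+9e^\lambda\big(\sqrt{\Delta/j}+1/\sqrt n\big)$.
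\end{theorem}

We give the proof in Appendix~\ref{app:main}. The bound does not involve $\cI$ or any measure of the complexity of the tasks, and $\beta$ enters $\Delta$ only through its logarithm. For fixed $\lambda$, if $\log(1/\beta)=o(K)$ then $\Delta=o(K)$, and we may take $\Delta\ll j\ll K$. The proof applies Theorem~\ref{thm:reject} to a likelihood ratio test. This shows that $\nu_\theta$ explains the data of most novel tasks almost as well as $\pi$ does, losing $O(\Delta)$ nats over all $K$ examples. A leave-one-out argument converts this cumulative statement into one about prediction with exactly $K$ shots.

A small excess is necessary. In an NME problem, split the descriptors into small cells and give each cell a flag that is on with prior probability $1/2$. Switching on the flags of the training tasks costs at most $\log2$ nats per task. The model is then free to predict anything on about half of the novel tasks.

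\subsection{Learning with a Fixed Prior}\label{sec:fixed}

We now give a rule that does not know $\pi$, and whose guarantee has no factor $e^\Delta$. Call a meta-learner \emph{Bayesian} if $\theta$ specifies, for each descriptor $c$, a distribution $\sigma_\theta(\cdot|c)$ on the tasks with that descriptor, and $q_\theta=p_{\sigma_\theta}$. We break near-ties in \eqref{eq:obj} using the marginal likelihood of the task training data:
\[
h(\theta,t)=\frac1K\KL\big(P_t^K\,\|\,P^K_{\sigma_\theta(\cdot|c(t))}\big)\in[0,\lambda],\qquad
\tilde J=J+\frac\beta K\,\Etr\,h(\theta,T).
\]
The added term does not discourage memorization, since it vanishes when $\sigma_\theta$ is concentrated on the true task. For a given family and prior, $\tilde J$ is minimized by the Gibbs posterior
\begin{equation}\label{eq:gibbs}
Q(d\theta|\M)\ \propto\ \exp\Big(-\sum_{i=1}^n\big[\ell(\theta,T_i)/\beta+h(\theta,T_i)/K\big]\Big)\,r(d\theta),
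\end{equation}
which depends only on $r$ and $\M$. Let $\tilde J^*$ be the infimum of $\tilde J$ over Bayesian meta-learners. The \emph{redundancy} of $r$ for $\pi$ is $C=n(\tilde J-\tilde J^*)/\beta$, evaluated at \eqref{eq:gibbs}.

\begin{theorem}\label{thm:fixed}
For every prior and every integer $1\le j\le K$, the rule \eqref{eq:gibbs} has excess $\eps\le\lambda/K+C/n$ and satisfies
\[
\er\ \le\ R(K-j)+9e^\lambda\left(\sqrt{\frac\Delta j}+\sqrt{\frac{K^2(C+1)}{\beta n}}\right).
\]
Given $n,K,\beta$ and countably many task distributions $\pi_1,\pi_2,\dots$, there is a single prior $r$ whose redundancy for each $\pi_k$ is at most $1+\log(k(k+1))$. For any prior $r'\ge r/2$, this bound increases by at most $\log2$.
\end{theorem}

The proof is in Appendix~\ref{app:fixed}. The last sentence allows half of the prior mass to be placed adversarially, for instance on lookup tables. If $\beta$ is inverse polynomial in $K$, polynomially many tasks suffice. Because its excess is small, this rule still memorizes whenever Proposition~\ref{prop:cost} says that near-minimizers do.

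\subsection{How Weak Can the Penalty Be?}

For $0<a\le1/4$, let $\pi^{(a)}$ be the following NME distribution, for which $\lambda=1$ is valid. A task is a pair $(c,b)$, where $c$ is uniform on $[0,1]$ and $b$ is an independent uniform sign. Labels are signs, with $p_{(c,b)}(y|x)=(1+aby)/2$.

\begin{theorem}\label{thm:lower}
The distribution $\pi^{(a)}$ has $R(k)\le1/(k+1)$. If $\beta\le a^2e^{-5a^2K}/32$, then for every $n$, every meta-learner with $\eps\le1$ has $\er\ge a^2/1000$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together, the results describe three regimes.

\begin{corollary}\label{cor:phases}
Let $K,n\to\infty$ along a sequence of NME distributions with a common $\lambda$. Suppose that the learning curve has no jump at $K$, meaning that $R(K-j)-R(K+j)\to0$ whenever $j=o(K)$. Consider any meta-learners with $\eps\to0$ and $\eta=0$.
\begin{enumerate}
\item If $\beta K\to\infty$, there is no memorization: $\her$ and $\er$ are both $R(K)+o(1)$.
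\item If $\beta K\to0$ and $\log(1/\beta)=o(K)$, then $\her\le R(NK)+o(1)$ for every fixed integer $N\ge1$, and $\er=R(K)+o(1)$. If also $R(2K)-R(3K)\ge\gamma$ for a constant $\gamma>0$, then there is benign memorization, with $\cI\ge(\gamma-o(1))K$.
\item If $\log(1/\beta)\ge\gamma K$ for a constant $\gamma>0$, there is a task distribution satisfying the hypotheses for which $\liminf\,(\er-R(K))>0$.
\end{enumerate}
\end{corollary}

\section{Related Work}

The memorization problem and the objective \eqref{eq:obj} are due to \citet{yin}. Another remedy changes the tasks by augmentation \citep{rajendran}, and a similar competition between recall and adaptation arises for in-context learning \citep{raventos,nguyen}. Guarantees for meta-learning have been derived from PAC-Bayes theory \citep{pentina,amit} and from mutual information \citep{jose,chenq,hellstrom}. They control the gap between training and test loss. In our second regime that gap does not vanish, and we compare the test loss directly with the Bayes-optimal loss.

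The closest results concern under-regularized minimum description length rules in supervised classification. \citet{grunwald} showed that such rules can be inconsistent. \citet{manoj} proved that the shortest interpolating program overfits in a tempered way, with limiting error at most $1-2^{-H}$, where $H$ is the binary entropy in bits of the noise rate. \citet{zhu} determined the worst-case error along the regularization path, and \citet{zhu2} studied the corresponding PAC-Bayes rules. For worst-case priors, a vanishing penalty is catastrophic \citep{zhu}. Bounds of the form $1-2^{-H}$ depend on the total information stored per training item, and become trivial when it diverges, as it does here. Theorem~\ref{thm:reject} depends only on the excess, and it leads to benign rather than tempered overfitting.

Benign overfitting is known for linear regression \citep{bartlett} and for gradient-based meta-learning of linear models \citep{chenl}, under conditions on covariance spectra. Our result needs no such structure. The phrase ``benign memorization'' was used by \citet{anagnostidis} for a different effect of data augmentation. \citet{brown} and \citet{feldman} show that memorization can be necessary for accuracy, whereas we ask when it is harmless.

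Several ideas that we use are classical. Storing only what the decoder cannot infer is the principle of coding with side information \citep{slepian,wyner}. That rejecting non-members costs space is known for membership testers \citep{carter}, and \citet{guo} use this to explain hallucination. Theorem~\ref{thm:reject} shows that a cost of this kind must be paid on top of whatever an arbitrary learning problem already requires. The first step of its proof is the usual optimality condition of rate-distortion theory \citep{blahut}. We also use the leave-one-out identity for posterior averages \citep{gelfand}, and the chain rule that relates information to the area under a learning curve \citep{haussler}.

\section{A Worked Example}

The following discrete analogue of pose prediction shows that the second regime occurs. A task is an object with a uniform descriptor in $[0,1]$ and $K$ possible views. Each view has an independent uniform hidden bit. An example is a uniformly chosen view together with its bit, flipped with probability $1/4$. Thus $\lambda=\log3$.

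Let $g(i)$ be the Bayes-optimal loss on a view that has been seen $i$ times. It is nonincreasing and tends to zero, starting from $g(0)\approx0.13$. The number of times the test view has been seen is binomial, so
\[
R(\lfloor uK\rfloor)\ \to\ \bar R(u):=\E\,g(\mathrm{Poisson}(u))\qquad(u>0).
\]
The function $\bar R$ is continuous and decreases strictly to zero. The hypotheses of Corollary~\ref{cor:phases} therefore hold.

Take $\beta=K^{-2}$, or even $\beta=e^{-\sqrt K}$. Every sequence of meta-learners as in the corollary has
\[
\her\to0,\qquad \cI=\Omega(K),\qquad \er\to\bar R(1)<g(0).
\]
The training objects are recalled almost perfectly, and adaptation to novel objects is asymptotically optimal. For comparison, consider a model that keeps a table of $K$ bits in each small cell of descriptors, has a uniform prior on the tables, and writes in the training objects outright. Its training loss also tends to zero, and it also stores $\Theta(K)$ nats per task. Its test loss tends to $\frac14\log3\approx0.27$, which is worse than predicting uniformly. So the two kinds of model have the same limiting training loss and the same order of information, and what separates them is the excess.

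\section{Conclusion and Discussion}

An information penalty on the weights has two effects, at very different strengths. Above order $1/K$ it prevents memorization. Down to $e^{-o(K)}$, and in general no further, it ensures that whatever is memorized leaves adaptation intact.

The results concern near-minimizers of the objective and do not analyze gradient descent. They apply to a particular network with a Gaussian prior only to the extent that its excess is small. They assume label noise and unlimited data from each training task, and their constants are too large to say anything about one-shot benchmarks. The threshold on $\beta$ is sharp, but the rate may not be. With $j=K/2$ the additive error of Theorem~\ref{thm:main} is $O((L/K)^{1/4})$, while Theorem~\ref{thm:lower} gives $\Omega(L/K)$ when $\log K\ll L\le K$. Closing this gap is open, as is reducing the factor $e^\Delta$ for general predictors.

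\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:cost}}\label{app:cost}

\textbf{Lower bound.} The tasks are independent, and $U$ is independent of $\theta$. Therefore
\begin{equation}\label{eq:info}
\cI\ \ge\ \frac1nI(\theta;\M)\ \ge\ \frac1n\sum_iI(\theta;T_i)\ =\ I(\theta;T_U,U)\ \ge\ I(\theta;T_U).
\end{equation}
Draw an infinite sequence of examples from $T_U$. Let $\D_k$ consist of the descriptor and the first $k$ examples, and let $R'(k)$ be the least loss for predicting $y_{k+1}$ from $(\theta,\D_k,x_{k+1})$. Data processing and the chain rule give
\[
I(\theta;T_U)\ \ge\ \sum_{k\ge0}I(\theta;y_{k+1}\,|\,x_{k+1},\D_k)=\sum_{k\ge0}\big(R(k)-R'(k)\big).
\]
Each term is nonnegative, and $R'(k)\le R'(K)\le\her$ for $k\ge K$. This proves (i).

\textbf{Upper bound.} Partition the descriptors into finitely many cells, each of probability at most $\zeta$. Let $\theta$ contain one seed $\omega\in[0,1]$ per cell, independent and uniform under the prior. Choose a measurable map $\psi$ such that, for uniform $\omega$, $\psi(c,\omega)$ has the law of $m$ examples from a task drawn from $\pi(\cdot|c)$. The predictor appends $\psi(c,\omega)$ to $\D$, using the seed of the cell that contains $c$, and applies $p_\pi$.

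In each cell that contains a training task, take the first such task $T_i$, with descriptor $c$. Reweight the law of the seed by the likelihood ratio $dP^m_{T_i}/dP^m_{\pi(\cdot|c)}$, evaluated at $\psi(c,\omega)$. The appended examples are then a sample from $T_i$. The ratio is at most $e^{\lambda m}$, so $\cI\le\lambda m$. A given task shares its cell with probability at most $n\zeta$, so $\her\le R(K+m)+\lambda n\zeta$. Letting $\zeta\to0$ proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:reject}}\label{app:reject}

For any predictor $\vartheta$, let $w_\vartheta(t)=e^{-\ell(\vartheta,t)/\beta}$. For any prior $r'$ on any family of predictors, define
\[
Z_{r'}(t_1,\dots,t_k)=\int\prod_{i=1}^kw_\vartheta(t_i)\,r'(d\vartheta),\qquad
F_k=\inf_{r'}\E\big[-\log Z_{r'}(T_1,\dots,T_k)\big].
\]
By the Gibbs variational principle, $F_n=nJ^*/\beta$.

\medskip\noindent\textbf{Optimality conditions.} Fix $\zeta>0$. We claim that for each $k\ge0$ there is a prior $r_k$ such that $Z_k=Z_{r_k}$ satisfies
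\begin{equation}\label{eq:dual}
\E\left[\frac{\prod_{i=1}^kw_\vartheta(T_i)}{Z_k(T_1,\dots,T_k)}\right]\le1+\zeta\qquad\text{for every predictor }\vartheta .
\end{equation}
Put $\Lambda=e^{k\lambda/\beta}$ and $s=\min\{1/2,\ \zeta/(2\Lambda^2)\}$. Choose $r_k$ within $s\zeta/2$ of the infimum $F_k$. Write the ratio in \eqref{eq:dual} as $1+X$, so that $-1\le X\le\Lambda$. Mixing $r_k$ with a point mass of weight $s$ at $\vartheta$ multiplies $Z_k$ by $1+sX$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,
\[
s\zeta/2\ \ge\ \E\log(1+sX)\ \ge\ s\,\E X-s^2\Lambda^2 .
\]
Hence $\E X\le\zeta$, as claimed.

\medskip\noindent\textbf{Gluing two predictors.} Let $\theta\star\vartheta$ be the predictor that follows $\theta$ when $\D\notin A_\theta$ and follows $\vartheta$ otherwise. Put
\[
v_\theta(t)=w_\theta(t)\exp\big(-2\lambda P_t^K(A_\theta)/\beta\big).
\]
For every $t$ we have $\ell(\theta\star\vartheta,t)\le\ell(\theta,t)+\lambda P_t^K(A_\theta)$, and hence
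\[
w_{\theta\star\vartheta}(t)\ge v_\theta(t)\exp\big(\lambda P_t^K(A_\theta)/\beta\big)\ge v_\theta(t).
\]
If $t\in\Phi_\theta$, then $P_t^K(A_\theta)\ge1/2$ and $\lambda/\beta\ge2$, so $w_{\theta\star\vartheta}(t)\ge2v_\theta(t)$. For such $t$ we also have $\ell(\theta\star\vartheta,t)\le\ell(\vartheta,t)+\beta$, so $w_{\theta\star\vartheta}(t)\ge w_\vartheta(t)/e$. Averaging these two bounds on $\Phi_\theta$ gives, for every $t$,
\begin{equation}\label{eq:glue}
w_{\theta\star\vartheta}(t)\ \ge\ v_\theta(t)+\frac1{2e}\,w_\vartheta(t)\,\one\{t\in\Phi_\theta\}.
\end{equation}

\medskip\noindent\textbf{Counting divisions.} Fix $m\ge0$ and draw $n+m$ independent tasks. Let $B$ range over the $N_m=\binom{n+m}m$ index sets of size $m$. With $r$ the prior of the given meta-learner, define
\begin{align*}
W&=\iint\prod_{i=1}^{n+m}w_{\theta\star\vartheta}(T_i)\,r(d\theta)\,r_m(d\vartheta),
\qquad a_B=Z_n(T_{B^c})\,Z_m(T_B),\\
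\varphi_B&=\frac1{Z_n(T_{B^c})}\int\prod_{i\notin B}v_\theta(T_i)\prod_{i\in B}\one\{T_i\in\Phi_\theta\}\,r(d\theta).
\end{align*}
Substitute \eqref{eq:glue} into $W$, expand the product, and keep the terms that use the second summand exactly $m$ times. This gives $W\ge(2e)^{-m}\sum_Ba_B\varphi_B$.

For fixed $\theta$ and $\vartheta$, apply \eqref{eq:dual} to the predictor $\theta\star\vartheta$ on each of the independent samples $T_{B^c}$ and $T_B$. After integration, this gives $\E[W/a_B]\le(1+\zeta)^2$ for every $B$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_B\sqrt{\varphi_B}\Big)^2\le\Big(\sum_Ba_B\varphi_B\Big)\Big(\sum_B\frac1{a_B}\Big)\le(2e)^m\sum_B\frac W{a_B}.
\]
All the $\varphi_B$ have the same law. Taking expectations and using Jensen's inequality, we get $(N_m\,\E\sqrt{\varphi_B})^2\le(2e)^mN_m(1+\zeta)^2$. Since $N_m\ge n^m/m!$,
\begin{equation}\label{eq:count}
\E\sqrt{\varphi_B}\ \le\ (1+\zeta)\Big(\frac{(2e)^m\,m!}{n^m}\Big)^{1/2}.
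\end{equation}

\medskip\noindent\textbf{Change of measure.} Take $B=\{n+1,\dots,n+m\}$, so that $T_{B^c}=\M$. For $\theta\sim Q(\cdot|\M)$, let
\[
\rho=\frac{\prod_{i=1}^nv_\theta(T_i)}{Z_n(\M)\,\frac{dQ(\cdot|\M)}{dr}(\theta)},\qquad
u=\frac{n\,\pi(\Phi_\theta)^2}{8e}.
\]
Neither quantity depends on $m$. We have $\varphi_B\ge\int\rho\prod_{i\in B}\one\{T_i\in\Phi_\theta\}\,Q(d\theta|\M)$. By concavity of the square root, and by independence of $T_B$ from $(\theta,\M)$, it follows that $\E\sqrt{\varphi_B}\ge\E[\sqrt\rho\,\pi(\Phi_\theta)^m]$. So \eqref{eq:count} yields
\[
\E\Big[\sqrt\rho\,\sqrt{u^m/m!}\Big]\le(1+\zeta)\,2^{-m}.
\]
Sum over $m\ge0$. Since $\sum_m\sqrt{u^m/m!}\ge(\sum_mu^m/m!)^{1/2}=e^{u/2}$, we obtain $\E[\sqrt\rho\,e^{u/2}]\le2(1+\zeta)$. Jensen's inequality then gives
\[
\E u\le-\E\log\rho+2\log(2+2\zeta).
\]
Finally, $\E[-\log Z_n(\M)]\ge F_n$, so
\[
-\E\log\rho\ \le\ \frac{n\,\her}\beta+\frac{2n\lambda\alpha}\beta+n\cI-F_n\ =\ n\eps+\frac{2n\lambda\alpha}\beta .
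\]
Combine the last two displays, let $\zeta\to0$, and use $8e\le22$ and $\log2\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with a statement that will also give Theorem~\ref{thm:fixed}. We may assume $L\le K$, because otherwise the bounds in both theorems exceed $\lambda$. Note that $L\ge1$, so $\Delta\ge3\lambda$.

Attach to each $\theta$ and $c$ an arbitrary distribution $\sigma_\theta(\cdot|c)$ on the tasks with descriptor $c$. Extend it to a distribution $\sigma_\theta$ on all tasks by giving $c$ the law that it has under $\nu_\theta$. By \eqref{eq:info}, $\nu_\theta\ll\pi$ almost surely, so this law has a density $f_\theta(c)$ with respect to the law of $c$ under $\pi$. Where $f_\theta(c)=0$, set $\nu_\theta(\cdot|c)=\pi(\cdot|c)$. For data $\D$ with any number $k$ of examples, define
\[
S_\theta(\D)=\log\frac{dP^k_{\sigma_\theta}}{dP^k_\pi}(\D),
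\]
and put
\[
\bar S_\theta(t)=\E_{\D\sim P_t^K}S_\theta(\D),\qquad
\kappa=\E\,\KL\big(P^K_{\nu_\theta}\,\|\,P^K_{\sigma_\theta}\big),\qquad
\delta^2=22\Big(\eps+\frac2K+\frac{2e\lambda\kappa}\beta+\frac2n\Big).
\]

\begin{proposition}\label{prop:general}
The event $\cG=\{\bar S_\theta(T)\ge-\Delta\}$ has $\Pte(\cG)\ge1-\delta$. Moreover, for $1\le j\le K$, the test loss of the predictor $p_{\sigma_\theta}$ is at most $R(K-j)+3e^\lambda\sqrt{\Delta/j}+\lambda\delta$.
\end{proposition}

\begin{proof}
\textbf{Concentration.} If $f_\theta(c)=0$, then $S_\theta=-\infty$ on all data with descriptor $c$. Otherwise $S_\theta$ is finite and symmetric in the examples. Adding an example $(x,y)$ changes it by $\log\big(p_{\sigma_\theta}(y|x,\D)/p_\pi(y|x,\D)\big)$, which lies in $[-\lambda,\lambda]$ by Assumption~\ref{as:noise}. Replacing an example therefore changes it by at most $2\lambda$. The inequality of \citet{mcdiarmid} states that a function of $K$ independent variables with differences at most $d$ exceeds its mean by $z$ with probability at most $\exp(-2z^2/(Kd^2))$. So, for either sign,
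\begin{equation}\label{eq:mcd}
P_t^K\big(\pm(S_\theta-\bar S_\theta(t))\ge z\big)\le\exp\Big(-\frac{z^2}{2K\lambda^2}\Big).
\end{equation}

\textbf{The test.} Let $A_\theta=\{\D:S_\theta(\D)<-L\}$. Write $S^\circ_\theta$ for the statistic obtained with $\nu_\theta$ in place of $\sigma_\theta$. Then $e^{S^\circ_\theta}$ is the density of $\Ptr$ with respect to $\Pte$ on the pair $(\theta,\D)$. Hence
\[
\Ptr(S^\circ_\theta<1-L)\le e^{1-L}=\frac\beta{\lambda K}.
\]
The ratio $V=e^{S_\theta-S^\circ_\theta}$ has $\Etr V=1$, so $\kappa=\Etr[V-1-\log V]$. The integrand is nonnegative, and it is at least $1/e$ when $V\le1/e$. Thus $\Ptr(V\le1/e)\le e\kappa$, and the false alarm rate satisfies $\alpha\le\beta/(\lambda K)+e\kappa$.

Suppose $\bar S_\theta(t)<-\Delta$. Since $L\le K$, we have $\Delta-L\ge2\lambda\sqrt{KL}$. By \eqref{eq:mcd}, $P_t^K(A_\theta^c)\le e^{-2L}\le\beta/\lambda$. This also holds, trivially, when $\bar S_\theta(t)=-\infty$. So $t\in\Phi_\theta$, and Theorem~\ref{thm:reject} gives $\Pte(\cG^c)\le\E\,\pi(\Phi_\theta)\le\delta$.

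\textbf{From likelihood to prediction.} Draw data $\D^+$ with $K+1$ examples from the novel task $T$. Let $H$ be the set of the last $j$ indices. Let $\D^-$ be $\D^+$ without the examples in $H$, and let $\D^+_{-i}$ be $\D^+$ without example $i$. Write $\langle\cdot\rangle$ for the average over $t$ drawn from the posterior $\sigma_\theta(\cdot|\D^+)$. For $0<s\le1/2$, define
\[
\xi_i(t)=\frac{p_\pi(y_i|x_i,\D^-)}{p_t(y_i|x_i)}\in[e^{-\lambda},e^\lambda],\qquad
G=\log\Big\langle\prod_{i\in H}(1-s+s\,\xi_i)\Big\rangle .
\]
Consider the following process. Draw data from $P^{K+1}_{\sigma_\theta}$, and then replace each label in $H$, independently with probability $s$, by a draw from $p_\pi(\cdot|x_i,\D^-)$. Its density with respect to $P_\pi^{K+1}$ is $e^{S_\theta(\D^+)+G}$. Since $\D^+\sim P_\pi^{K+1}$ is independent of $\theta$, we have $\Ete\,e^{S_\theta(\D^+)+G}=1$. Using $z\le e^z$,
\[
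\Ete\big[(S_\theta(\D^+)+G)\one_\cG\big]\le1 .
\]
On $\cG$, the mean of $S_\theta(\D^+)$ given $(\theta,T)$ is at least $-\Delta-\lambda$. Therefore
\begin{equation}\label{eq:G}
\Ete[G\,\one_\cG]\le1+\Delta+\lambda\le2\Delta .
\end{equation}
In the other direction, apply Jensen's inequality, then $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, and then $z-1\ge\log z$:
\begin{equation}\label{eq:Glow}
G\ \ge\ \sum_{i\in H}\big\langle\log(1+s(\xi_i-1))\big\rangle\ \ge\ \sum_{i\in H}\big(s\log\langle\xi_i\rangle-s^2e^{2\lambda}\big).
\end{equation}
By Bayes' rule, $\langle1/p_t(y_i|x_i)\rangle=1/p_{\sigma_\theta}(y_i|x_i,\D^+_{-i})$. So
\[
\log\langle\xi_i\rangle=\log\frac{p_\pi(y_i|x_i,\D^-)}{p_{\sigma_\theta}(y_i|x_i,\D^+_{-i})}.
\]
The mean of this given $(\theta,T)$ does not depend on $i\in H$; call it $g(\theta,T)$. It is the $K$-shot loss of $p_{\sigma_\theta}$ on $T$ minus the $(K+1-j)$-shot loss of $p_\pi$ on $T$. From \eqref{eq:G} and \eqref{eq:Glow},
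\[
\Ete[g\,\one_\cG]\le\frac{2\Delta}{js}+se^{2\lambda}.
\]
Choose $s=e^{-\lambda}\sqrt{2\Delta/j}$, which makes the right side at most $3e^\lambda\sqrt{\Delta/j}$. If this $s$ exceeds $1/2$, then $3e^\lambda\sqrt{\Delta/j}>\lambda$ and there is nothing to prove. Finally, $g\le\lambda$ gives $\Ete[g\,\one_{\cG^c}]\le\lambda\delta$, and $R(K+1-j)\le R(K-j)$.
\end{proof}

\noindent\textbf{Passing to the given predictor.} Apply Proposition~\ref{prop:general} with $\sigma_\theta=\nu_\theta$, so that $\kappa=0$. Write $p=p_{\nu_\theta}$ and $q=q_\theta$. For fixed $(\theta,T,\D,x)$, the loss of $q$ exceeds that of $p$ by
\[
\int p_T\log\frac pq\ \le\ \int\frac{p_T}q\,(p-q)_+\ \le\ e^\lambda\,\mathrm{TV}(p,q).
\]
This difference is also at most $\lambda$. On the event $\{S_\theta(\D)\ge-2\Delta\}$, the law of $(\theta,\D)$ under $\Pte$ is at most $e^{2\Delta}$ times its law under $\Ptr$. The Cauchy--Schwarz and Pinsker inequalities give
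\[
\Ete\,\E_x\big[\mathrm{TV}(p,q)\,\one\{S_\theta\ge-2\Delta\}\big]\le\big(e^{2\Delta}\,\Etr\,\E_x\mathrm{TV}(p,q)^2\big)^{1/2}\le e^\Delta\sqrt\eta .
\]
By \eqref{eq:mcd}, $\Pte(S_\theta<-2\Delta)\le\delta+e^{-9L/2}\le\delta+1/K$. Hence
\[
\er\le R(K-j)+3e^\lambda\sqrt{\Delta/j}+2\lambda\delta+\lambda/K+e^{\lambda+\Delta}\sqrt\eta .
\]
The theorem follows from $\delta\le7\sqrt{\eps+1/n}+7/\sqrt K$, $1/\sqrt K\le\sqrt{\Delta/j}$, and $\lambda\le e^{\lambda-1}$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Any meta-learner can be made Bayesian without increasing $J$, by taking $\sigma_\theta=\nu_\theta$. Since $0\le h\le\lambda$, this gives $\tilde J^*\le J^*+\beta\lambda/K$. The rule \eqref{eq:gibbs} has $J\le\tilde J=\tilde J^*+\beta C/n$, and so $\eps\le\lambda/K+C/n$.

Now keep its $Q$ and $r$, and replace $\sigma_\theta$ by $\nu_\theta$. This does not increase $J$, and it lowers $\Etr h$ by exactly $\kappa/K$. The resulting value of $\tilde J$ is at least $\tilde J^*$. Hence $\beta\kappa/K^2\le\beta C/n$, that is, $\kappa\le K^2C/n$. Substituting both bounds into the definition of $\delta$ and using $\beta\le1/2$,
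\[
\delta^2\le22\lambda\Big(\frac3K+\frac{7K^2(C+1)}{\beta n}\Big).
\]
The bound on $\er$ now follows from Proposition~\ref{prop:general}, using $\lambda^{3/2}\le e^\lambda/2$ and $1/\sqrt K\le\sqrt{\Delta/j}$.

For the last two claims, choose for each $\pi_k$ a Bayesian meta-learner $(Q^{(k)},r^{(k)})$ within $\beta/n$ of the corresponding $\tilde J^*$. On the disjoint union of their parameter spaces, let $r=\sum_kr^{(k)}/(k(k+1))$. Replacing $r^{(k)}$ by $r$ raises the KL divergence of $Q^{(k)}$ by $\log(k(k+1))$. Replacing $r$ by $r'\ge r/2$ adds at most $\log2$. The Gibbs posterior does at least as well as $Q^{(k)}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By the chain rule, $\sum_kR(k)$ is at most the entropy $\log2$ of $b$. Since $R$ is nonincreasing, $R(k)\le1/(k+1)$.

Storing one sign per cell of descriptors, as in Appendix~\ref{app:cost}, shows that $J^*\le\beta\log2$. So $\eps\le1$ implies $\her\le2\beta$ and $\cI\le2$. Let $\tau=a^2e^{-5a^2K}/8$, and let $\mathcal E$ be the event $\{\ell(\theta,T)\le\tau\}$. Since $\her\le\tau/2$, Markov's inequality gives $\Ptr(\mathcal E)\ge1/2$. By \eqref{eq:info} and data processing,
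\[
2\ \ge\ I(\theta;T_U)\ \ge\ \Ptr(\mathcal E)\log\frac1{\Pte(\mathcal E)}-\log2 ,
\]
and therefore $\Pte(\mathcal E)\ge e^{-4}/4$.

Suppose $\ell(\theta,(c,b))\le\tau$. Let $A$ be the set of pairs $(\D,x)$ on which the predicted mean of $by$ is at most $0$. On $A$, Pinsker's inequality shows that the loss on task $(c,b)$ is at least $a^2/2$. So $A$ has probability at most $e^{-5a^2K}/4$ under that task. For one label, the likelihood ratio of $(c,-b)$ to $(c,b)$ has second moment $1+4a^2/(1-a^2)\le e^{5a^2}$ under $(c,b)$. By the Cauchy--Schwarz inequality, $A$ has probability at most $1/2$ under $(c,-b)$. Off $A$, the loss on $(c,-b)$ is at least $a^2/2$. Hence $\ell(\theta,(c,-b))\ge a^2/4$.

Flipping $b$ preserves $\pi^{(a)}$, and the novel task is independent of $\theta$. Therefore $\er\ge\Pte(\mathcal E)\,a^2/4\ge e^{-4}a^2/16\ge a^2/1000$. \qed

\subsection{Proof of Corollary~\ref{cor:phases}}

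In the first two regimes $L=o(K)$, so $\Delta=o(K)$. Theorem~\ref{thm:main} with $j=\lceil\sqrt{K\Delta}\,\rceil=o(K)$ gives $\er\le R(K)+o(1)$, and $\er\ge R(K)$ always holds.

In the first regime, $J^*\le R(K)$ implies $\her\le R(K)+\beta\eps$ and $\cI\le\lambda/\beta+\eps=o(K)$. Choose $j=o(K)$ with $\cI/j\to0$. Proposition~\ref{prop:cost}(i) gives $\her\ge R(K+j)-\cI/j=R(K)-o(1)$.

In the second regime, Proposition~\ref{prop:cost}(ii) with $m=(N-1)K$ gives $\her\le R(NK)+o(1)$. Now take $N=3$ and suppose that $R(2K)-R(3K)\ge\gamma$. Then $R(k)-\her\ge\gamma-o(1)$ for all $K\le k\le2K$. So the meta-learners memorize, and Proposition~\ref{prop:cost}(i) gives $\cI\ge(\gamma-o(1))K$.

In the third regime, take $\pi^{(a)}$ with $a^2=\min\{\gamma/6,\,1/16\}$. Its learning curve tends to zero, and the condition of Theorem~\ref{thm:lower} holds for all large $K$. \qed

\end{document}
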